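# The extragradient algorithm for split equilibrium problems with pseudomonotone diagonal: a sharp window of step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the viscosity extragradient algorithm of Petrot, Rabbani, Khonchaliew and Dadashi needs pseudomonotone bifunctions, or only bifunctions whose derivative on the diagonal is pseudomonotone. With constant step sizes, however small, the weaker hypothesis does not suffice. For weakly continuous Lipschitz-type bifunctions that are convex in the second variable, we prove that it does suffice when the step sizes $\lambda_n$ and the viscosity parameters $\alpha_n$ satisfy $\lambda_n^3=o(\alpha_n)$ and $\alpha_n=o(\lambda_n^2)$. For $\alpha_n=1/(n+2)$, relaxation $1/2$ and $\lambda_n=\lambda\alpha_n^\gamma$, strong convergence to the viscosity solution holds on all consistent problems of this class if and only if $1/3<\gamma<1/2$. Under a product form of the Lipschitz-type condition, which holds for games with Lipschitz coupling, the exact range is $1/4<\gamma<1/2$.

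**MSC:** 47H09; 47J25; 65K15; 91A10

**Keywords:** Split equilibrium problem; Extragradient method; Diagonal subdifferential; Monotone game

## 1 Introduction

Throughout, $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and every bifunction vanishes on the diagonal. For $f:C\times C\to\mathbb R$, the equilibrium problem asks for a point of
$$EP(f)=\{p\in C: f(p,y)\ge0\ \text{ for all } y\in C\}.$$
Moudafi [12] and He [10] coupled this problem with a second one, for $g:D\times D\to\mathbb R$, through a bounded linear operator $L:H_1\to H_2$. Petrot, Rabbani, Khonchaliew and Dadashi [13] added nonexpansive mappings $T:C\to C$ and $S:D\to D$, with fixed point sets $F(T)$ and $F(S)$, and sought a point of
$$\Omega=EP(f)\cap F(T)\cap L^{-1}\big(EP(g)\cap F(S)\big).$$
Their algorithm combines the extragradient method [1, 8, 17] with a viscosity step. They proved strong convergence for pseudomonotone, weakly continuous, Lipschitz-type bifunctions and step sizes bounded away from zero.

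Pseudomonotonicity is imposed there on $f$. However, when $f(x,\cdot)$ is convex, the problem depends only on the *diagonal derivative*
$$f^\circ(x,y)=\lim_{s\downarrow0}\frac{f(x,x+s(y-x))}{s}.$$
The difference is visible in the Nash–Cournot bifunction $(Px+Qy)^T(y-x)$ used in the experiments of [13]. Its solutions depend only on $P+Q$, but $P-Q$ is assumed symmetric and positive semidefinite. For the Nikaido–Isoda function of a quadratic game, $P-Q$ has zero diagonal blocks, so this assumption holds only when the players do not interact. The usual monotonicity hypothesis for games, which goes back to Rosen [14], concerns $P+Q$. This suggests a question:

*Does the algorithm of [13] still converge if only $f^\circ$ and $g^\circ$ are pseudomonotone?*

The answer is no for constant step sizes, and yes for step sizes that vanish inside a window which we determine. We show that an extragradient step of size $\lambda$ multiplies the squared distance to a solution by at most $1+O(\lambda^3)$. The viscosity parameter must be large enough to absorb this loss. It must also be small compared with $\lambda^2$, the scale on which the equilibrium conditions act.

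Earlier relaxations of pseudomonotonicity for these methods keep the inequality $f(\cdot,p)\le0$, either for every solution $p$ [5] or for at least one [4]. Our theorem covers problems in which no solution satisfies it. Monotonicity conditions for bifunctions and their derivatives are compared in [2, 3]. For monotone games, best-response schemes are studied in [15]. The preprint [6] corrects a regularized best response either by a step of Tseng type or by a second best response with constant step size. For the latter it obtains descent of a gap function under an additional linearization condition.

The closest work on vanishing parameters is due to Sulaver [16], who shows that $\alpha_n=o(r_n^2)$ is the sharp condition for viscosity iterations with exact resolvents, of parameter $r_n$, of monotone bifunctions. Our condition $\alpha_n=o(\lambda_n^2)$ and its counterexample are the extragradient counterparts of that result. To our knowledge, convergence under a hypothesis on $f^\circ$ alone and the sharp exponents $3$ and $4$ are new.

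Section 2 proves the one-step estimate. Section 3 contains the convergence theorem, a converse for the hypothesis on $f^\circ$, and the statement of sharpness. Section 4 treats variational inequalities and games, and Sect. 5 constructs the counterexamples.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection.

**Lemma 2.1** *For $x\in H$ and $y\in C$ we have $\langle x-P_Cx,y-P_Cx\rangle\le0$, and hence $\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$.*

**Lemma 2.2** ([9]) *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ in $C$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

**Lemma 2.3** ([18]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

A bifunction is *monotone* if $f(x,y)+f(y,x)\le0$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. We use the following conditions.

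- (A1°) $f^\circ(x,p)\le0$ for all $x\in C$ and $p\in EP(f)$.
- (A2) If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$, then $f(x_n,y_n)\to f(x,y)$.
- (A3) $f(x,\cdot)$ is convex for each $x\in C$.
- (A4) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $C$, for some $c_1,c_2>0$.
- (A5) $f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|\|y-z\|$ on $C$, for some $c>0$.

Condition (A4) is Mastroeni's Lipschitz-type condition [11]. Condition (A5) implies it with $c_1=c_2=c/2$, and in both cases we write $c=c_1+c_2$.

Under (A3), the limit $f^\circ$ exists in $[-\infty,\infty)$, is convex in $y$, and satisfies $f^\circ\le f$ and $EP(f^\circ)=EP(f)$. Thus pseudomonotonicity of $f$ implies that of $f^\circ$, which implies (A1°).

**Definition 2.4** The class $\mathcal B_3$ consists of the bifunctions satisfying (A1°), (A2), (A3) and (A4). The class $\mathcal B_4\subset\mathcal B_3$ is defined with (A5) in place of (A4).

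The next lemma replaces the inequality $f(x,p)\le0$. Its halving argument is familiar from the sewing lemma [7].

**Lemma 2.5** *Let $f\in\mathcal B_3$. Then $EP(f)$ is closed and convex, and*
$$f(x,y)\le\tfrac c2\|x-y\|^2\qquad\text{for all }x\in C,\ p\in EP(f),\ y\in[x,p].\tag{2.1}$$

*Proof* Closedness follows from (A2). If $p$ is a convex combination of two solutions, then $f^\circ(\cdot,p)\le0$. For $y\in C$, $s\in(0,1)$ and $x_s=p+s(y-p)$, it follows that
$$0=f^\circ(x_s,x_s)\le(1-s)f^\circ(x_s,p)+sf^\circ(x_s,y)\le sf(x_s,y).$$
Dividing by $s$ and letting $s\downarrow0$ gives $p\in EP(f)$.

By continuity, it suffices to prove (2.1) for $y\ne x,p$. Put $e(a,b)=f(a,b)-\frac c2\|a-b\|^2$. By (A4), $e(a,b)\le e(a,m)+e(m,b)$ when $m$ is the midpoint of $[a,b]$.

Suppose that $e(x,y)\ge\varepsilon\|x-y\|$ for some $\varepsilon>0$. Repeated halving gives nested segments $[x_k,y_k]$, oriented towards $p$, such that $f(x_k,y_k)\ge\varepsilon\|x_k-y_k\|$. They shrink to a point $w\ne p$. Fix $w'\in(w,p]$. For large $k$ we have $y_k\in(x_k,w']$, so convexity gives $f(x_k,w')\ge\varepsilon\|w'-x_k\|$. By (A2), $f(w,w')\ge\varepsilon\|w'-w\|$. Hence $f^\circ(w,p)\ge\varepsilon\|p-w\|>0$, contrary to (A1°). □

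Under (A2) and (A3), for $w,x\in C$ and $\lambda>0$, the point
$$\Pi^f_\lambda(w,x)=\arg\min\{\lambda f(w,y)+\tfrac12\|y-x\|^2:y\in C\}$$
exists and is unique. Denoting it by $z$, we have the optimality condition
$$\langle x-z,y-z\rangle\le\lambda\big(f(w,y)-f(w,z)\big)\qquad(y\in C).\tag{2.2}$$
The *extragradient pair* of $(x,\lambda)$ is $t=\Pi^f_\lambda(x,x)$, $z=\Pi_\lambda^f(t,x)$.

**Lemma 2.6** *Let $\nu\in\{3,4\}$, $f\in\mathcal B_\nu$ and $0<\lambda c\le1/8$, and let $(t,z)$ be the extragradient pair of $(x,\lambda)$.*

1. *$\|t-z\|\le\sigma\|x-z\|$, where $\sigma^2=4(\lambda c)^{\nu-2}\le1/2$. This part does not use (A1°).*
2. *For every $p\in EP(f)$,*
$$\|z-p\|^2\le\big(1+96(\lambda c)^\nu\big)\|x-p\|^2-\tfrac12\|x-z\|^2.$$
3. *Let $(t_n,z_n)$ be the pair of $(x_n,\lambda_n)$, with $\lambda_nc\le1/8$. If $x_n\rightharpoonup\bar x$ and $\|x_n-z_n\|/\lambda_n\to0$, then $\bar x\in EP(f)$.*

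*Proof* (1) Add (2.2) for $t$, tested at $z$, to (2.2) for $z$, tested at $t$. This gives the standard inequality
$$\|t-z\|^2\le\lambda\big(f(x,z)-f(x,t)-f(t,z)\big).$$
Under (A4), the right side is at most $2\lambda c(\|x-z\|^2+\|t-z\|^2)$. Under (A5), it is at most $\lambda c(\|x-z\|+\|t-z\|)\|t-z\|$. Both cases of the claim follow.

(2) We test (2.2) at $y=z+s(p-z)$, where $0<s\le1$, rather than at $p$. By (A4), (2.1) and part (1),
$$\begin{aligned}s\langle x-z,p-z\rangle&\le\lambda\big(f(z,y)+c_1\|t-z\|^2+c_2s^2\|z-p\|^2\big)\\&\le\lambda c\big(\sigma^2\|x-z\|^2+\tfrac32s^2\|z-p\|^2\big).\end{aligned}$$
Since $2\langle x-z,p-z\rangle=\|x-z\|^2+\|z-p\|^2-\|x-p\|^2$, we obtain
$$(1-3\lambda cs)\|z-p\|^2\le\|x-p\|^2-\Big(1-\frac{2\lambda c\sigma^2}{s}\Big)\|x-z\|^2.$$
Take $s=4\lambda c\sigma^2$. Then $3\lambda cs=48(\lambda c)^\nu<1/2$, and the claim follows.

(3) By part (1), $t_n\rightharpoonup\bar x$ and $z_n\rightharpoonup\bar x$. For $y\in C$, (2.2) gives
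$$f(t_n,y)-f(t_n,z_n)\ge-\|y-z_n\|\,\|x_n-z_n\|/\lambda_n.$$
Passing to the limit by (A2) yields $f(\bar x,y)\ge0$. □

## 3 Main results

Let $h:C\to C$ be a $\rho$-contraction. The iteration below is that of [13]; only the conditions on the step sizes will differ.

**Algorithm 3.1** Choose $x_1\in C$, step sizes $\lambda_n,\mu_n>0$, and parameters $\alpha_n,\beta_n\in(0,1)$ and $\delta_n\in[\underline\delta,\bar\delta]$ such that
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\underline\delta>0,\quad\bar\delta\|L\|^2<1.$$
Compute
$$\begin{cases}w_n=P_D(Lx_n),\quad u_n=\Pi^g_{\mu_n}(w_n,w_n),\quad v_n=\Pi^g_{\mu_n}(u_n,w_n),\\ y_n=P_C\big(x_n+\delta_nL^*(Sv_n-Lx_n)\big),\\ t_n=\Pi^f_{\lambda_n}(y_n,y_n),\quad z_n=\Pi^f_{\lambda_n}(t_n,y_n),\\ x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tz_n\big).\end{cases}$$

**Theorem 3.2** *Let $\nu\in\{3,4\}$ and $f,g\in\mathcal B_\nu$. Let $T$ and $S$ be nonexpansive, and let $\Omega\neq\emptyset$. Suppose that*
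$$\frac{\lambda_n^\nu+\mu_n^\nu}{\alpha_n}\to0\qquad\text{and}\qquad\frac{\alpha_n}{\lambda_n^2}+\frac{\alpha_n}{\mu_n^2}\to0.\tag{3.1}$$
*Then Algorithm 3.1 converges strongly to the unique point $q$ with $q=P_\Omega h(q)$.*

*Proof* By Lemma 2.5, $\Omega$ is closed and convex. Thus $P_\Omega h$ is a contraction and $q$ is well defined. Since $\lambda_n,\mu_n\to0$, Lemma 2.6 applies to both bifunctions for large $n$, with a factor $1+\varepsilon_n$ where $\varepsilon_n=o(\alpha_n)$. All estimates below are for large $n$.

Lemmas 2.1 and 2.6 and the nonexpansiveness of $S$ give
$$\|Sv_n-Lq\|^2\le(1+\varepsilon_n)\|Lx_n-Lq\|^2-\|w_n-Lx_n\|^2-\tfrac12\|w_n-v_n\|^2.$$
Using the nonexpansiveness of $P_C$ and expanding the square,
$$\begin{aligned}\|y_n-q\|^2\le{}&\|x_n-q\|^2+\delta_n\big(\|Sv_n-Lq\|^2-\|Lx_n-Lq\|^2\big)\\&-\delta_n(1-\delta_n\|L\|^2)\|Sv_n-Lx_n\|^2.\end{aligned}$$
Also,
$$\|Tz_n-q\|^2\le(1+\varepsilon_n)\|y_n-q\|^2-\tfrac12\|y_n-z_n\|^2.$$
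Put $q_n=\beta_nx_n+(1-\beta_n)Tz_n$, so that
$$\|q_n-q\|^2=\beta_n\|x_n-q\|^2+(1-\beta_n)\|Tz_n-q\|^2-\beta_n(1-\beta_n)\|x_n-Tz_n\|^2.$$
Combining these relations, we find a constant $k_0>0$ such that
$$\|q_n-q\|^2\le(1+\varepsilon_n)^2\|x_n-q\|^2-k_0\Gamma_n,\tag{3.2}$$
where
$$\Gamma_n=\|w_n-Lx_n\|^2+\|w_n-v_n\|^2+\|Sv_n-Lx_n\|^2+\|y_n-z_n\|^2+\|x_n-Tz_n\|^2.$$
Because $\varepsilon_n=o(\alpha_n)$, it follows that
$$\|x_{n+1}-q\|\le\big(1-\tfrac12(1-\rho)\alpha_n\big)\|x_n-q\|+\alpha_n\|h(q)-q\|.$$
Hence $\{x_n\}$ is bounded.

Next, write
$$x_{n+1}-q=\big[\alpha_n(h(x_n)-h(q))+(1-\alpha_n)(q_n-q)\big]+\alpha_n(h(q)-q).$$
Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, convexity of the squared norm, and (3.2). This gives
$$\|x_{n+1}-q\|^2\le\big(1-\tfrac12(1-\rho^2)\alpha_n\big)\|x_n-q\|^2+\alpha_nb_n,$$
where
$$b_n=2\langle h(q)-q,x_{n+1}-q\rangle-\frac{k_0\Gamma_n}{2\alpha_n}.$$
By Lemma 2.3, it remains to show that $\limsup b_n\le0$.

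Suppose that $b_n\ge\eta>0$ along a subsequence. Along it $\Gamma_n=O(\alpha_n)$, and we may assume that $x_n\rightharpoonup\bar x$. Since $x_n\in C$,
$$\|y_n-x_n\|\le\bar\delta\|L\|\,\|Sv_n-Lx_n\|\to0.$$
Therefore $y_n,z_n,x_{n+1}\rightharpoonup\bar x$ and $w_n,v_n\rightharpoonup L\bar x$. Moreover, $z_n-Tz_n\to0$ and $v_n-Sv_n\to0$. Lemma 2.2 gives $\bar x\in F(T)$ and $L\bar x\in F(S)$.

The second condition in (3.1) gives $\|y_n-z_n\|/\lambda_n\to0$ and $\|w_n-v_n\|/\mu_n\to0$. By Lemma 2.6(3), $\bar x\in EP(f)$ and $L\bar x\in EP(g)$. Thus $\bar x\in\Omega$, and Lemma 2.1 yields $\eta\le2\langle h(q)-q,\bar x-q\rangle\le0$, a contradiction. □

All our negative results use the special case $H_2=D=H_1$, $L=S=I$, $g=0$ and $\beta_n=1/2$. Then $y_n=x_n$, $\Omega=EP(f)\cap F(T)$, and the algorithm reads
$$x_{n+1}=\alpha_nh(x_n)+\tfrac12(1-\alpha_n)(x_n+Tz_n).\tag{3.3}$$

We first show that, for a continuous single-valued diagonal, (A1°) is exactly the condition needed.

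**Theorem 3.3** *Let $C$ have nonempty interior, and let $f$ satisfy (A2)–(A4). Suppose that $f^\circ(x,y)=\langle Ax,y-x\rangle$ with $A:C\to H_1$ continuous, and that (A1°) fails. Let the parameters satisfy (3.1). After finitely many initial terms of the parameter sequences are deleted, there are a nonexpansive $T$, a constant $h$ and a starting point such that $\Omega\ne\emptyset$ and (3.3) stays in a closed ball disjoint from $EP(f)$.*

*Proof* Choose $p\in EP(f)$ and $\bar x\in C$ with $\langle A\bar x,p-\bar x\rangle>0$. By continuity, we may take $\bar x$ in the interior of $C$. Put $\Lambda=\|\bar x-p\|$, $e=(\bar x-p)/\Lambda$ and $2\eta=-\langle A\bar x,e\rangle>0$.

Let $x\to\bar x$ and $\lambda\downarrow0$, and let $(t,z)$ be the extragradient pair. Testing (2.2) for $t$ at $x$ gives $\|x-t\|^2\le-\lambda f(x,t)\le\lambda\|Ax\|\|x-t\|$. By Lemma 2.6(1), $(x-z)/\lambda$ stays bounded. By (2.2) and (A2), each of its weak cluster points $\xi$ satisfies $\langle\xi,y-\bar x\rangle\le f(\bar x,y)$ on $C$, and hence $\langle\xi,y-\bar x\rangle\le\langle A\bar x,y-\bar x\rangle$. As $\bar x$ is interior, $\xi=A\bar x$.

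Consequently, there is $\varepsilon>0$ such that $\langle z-x,e\rangle\ge\eta\lambda$ whenever $\|x-\bar x\|\le\varepsilon$ and $\lambda\le\varepsilon$. Shrinking $\varepsilon$, we may assume that this ball lies in the interior of $C$ and that $A$ does not vanish on it. The ball then contains no solution.

Delete initial terms so that $\lambda_n\le\varepsilon$, $\eta\lambda_n\le\varepsilon$ and $2\Lambda\alpha_n\le\eta\lambda_n$ for all $n$. Let $T$ be the projection onto $[p,\bar x]$, and take $h\equiv p$ and $x_1=\bar x$. Then $p\in\Omega$ and all iterates lie in $[p,\bar x]$. If $\|x_n-\bar x\|\le\varepsilon$, then $\|Tz_n-\bar x\|\le\varepsilon-\eta\lambda_n$. Hence
$$\|x_{n+1}-\bar x\|\le\alpha_n\Lambda+\varepsilon-\tfrac12\eta\lambda_n\le\varepsilon,$$
and induction completes the proof. □

Both ends of the window (3.1) are also sharp. We state this for the viscosity parameters used in the experiments of [13].

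**Theorem 3.4** *Let $\nu\in\{3,4\}$, $\lambda>0$ and $\gamma\ge0$, and put*
$$\alpha_n=\frac1{n+2},\qquad\beta_n=\frac12,\qquad\lambda_n=\mu_n=\lambda\alpha_n^\gamma.$$
*Algorithm 3.1 converges strongly to $q$ for all data with $f,g\in\mathcal B_\nu$ and $\Omega\ne\emptyset$ if and only if*
$$\frac1\nu<\gamma<\frac12.$$
*More precisely, there are instances of (3.3) with $f\in\mathcal B_\nu$ and $\Omega=\{0\}$ that behave as follows.*

1. *If $\gamma\ge1/2$, then $H_1=\mathbb R^2$, $f$ is monotone, and $x_n\not\to0$.*
2. *If $\gamma\le1/\nu$, then $\dim H_1\le3$, $f^\circ$ is pseudomonotone, and $\|x_n\|\to\infty$.*
3. *If $\gamma<1/\nu$, then $H_1=\ell^2$, $f^\circ$ is monotone, and $\{x_n\}$ is unbounded.*

Sufficiency follows from Theorem 3.2. Assertions (1)–(3) are proved in Sect. 5.

## 4 Application to variational inequality problems and games

Let $A:C\to H_1$ be Lipschitz and weak-to-strong continuous, and suppose that $\langle Ax,y-x\rangle$ is pseudomonotone. Let $VI(C,A)$ denote the solution set of the associated variational inequality. In [13] this problem is solved with the bifunction $\langle Ax,y-x\rangle$. We can add to it any convex remainder of quadratic size.

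**Proposition 4.1** *Let $R$ satisfy (A2), (A3) and $0\le R(x,y)\le M\|x-y\|^2$. Then*
$$f(x,y)=\langle Ax,y-x\rangle+R(x,y)$$
*belongs to $\mathcal B_3$, and $EP(f)=VI(C,A)$. If $R(x,y)=\langle Q(y-x),y-x\rangle$ with $Q$ compact, self-adjoint and positive semidefinite, then $f\in\mathcal B_4$.*

*Proof* We have $f^\circ(x,y)=\langle Ax,y-x\rangle$, which gives (A1°) and the solution set. Conditions (A2) and (A3) are clear. The first term of $f$ satisfies (A5), since $A$ is Lipschitz. The quantity $R(x,z)-R(x,y)-R(y,z)$ is at most $2M(\|x-y\|^2+\|y-z\|^2)$ in general, and equals $2\langle Q(y-x),z-y\rangle$ in the quadratic case. □

In particular, Theorem 3.2 with $\nu=4$ covers $(Px+Qy)^T(y-x)$ whenever $Q$ is symmetric positive semidefinite and $P+Q$ is positive semidefinite. No condition on $P-Q$ is needed.

Now consider a game on $C=\prod_iC_i\subset\mathbb R^d$. Assume that each cost $\theta_i$ is continuous, and is convex and continuously differentiable in the $i$th strategy $x^i$. Assume also that $\nabla_i\theta_i$ is $K_i$-Lipschitz in the other strategies $x^{-i}$. The Nikaido–Isoda function
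$$f(x,y)=\sum_i\big[\theta_i(y^i,x^{-i})-\theta_i(x)\big]$$
has the Nash equilibria as its solutions, and $\Pi^f_\lambda$ is one round of regularized best responses. Integration along $[y^i,z^i]$ gives
$$f(x,z)-f(x,y)-f(y,z)\le\sum_iK_i\|x-y\|\,\|y^i-z^i\|,$$
so (A5) holds. Moreover, $f^\circ(x,y)=\sum_i\langle\nabla_i\theta_i(x),y^i-x^i\rangle$. Thus $f\in\mathcal B_4$ whenever the pseudogradient $(\nabla_i\theta_i)_i$ is pseudomonotone.

For a single problem in finite dimension, such as this game, the viscosity step can be omitted.

**Corollary 4.2** *Let $C\subset\mathbb R^d$, $f\in\mathcal B_\nu$ and $EP(f)\ne\emptyset$. If $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^\nu<\infty$, then the iteration*
$$t_n=\Pi^f_{\lambda_n}(x_n,x_n),\qquad x_{n+1}=\Pi^f_{\lambda_n}(t_n,x_n)$$
*converges to a point of $EP(f)$.*

*Proof* By Lemma 2.6(2), $\|x_n-p\|$ converges for each solution $p$, and $\sum\|x_{n+1}-x_n\|^2<\infty$. Hence $\liminf\|x_{n+1}-x_n\|/\lambda_n=0$. By Lemma 2.6(3), some cluster point is a solution. The distance to that point converges, so its limit is zero. □

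## 5 Examples

We use the iteration (3.3), with $T$ the orthogonal projection onto the first coordinate axis unless stated otherwise. Put $\mathbf 1=(1,1)^T$. On $C=\mathbb R^2$, the extragradient pair for
$$f(x,y)=\langle Ax,y-x\rangle+\tfrac\kappa2\langle\mathbf 1,y-x\rangle^2$$
is
$$t=x-\lambda WAx,\qquad z=x-\lambda WAt+\vartheta\langle\mathbf 1,t-x\rangle\mathbf 1,\tag{5.1}$$
where $\vartheta=\lambda\kappa/(1+2\lambda\kappa)$ and $W=I-\vartheta\mathbf 1\mathbf 1^T$.

*Example 5.1* Constant steps can fail even for symmetric Nash–Cournot data. Fix $\lambda\in(0,1/2]$, and take $\kappa=1$ and $A=ww^T$ with $w=(\varepsilon,1)^T$, $0<\varepsilon<1$. Then $f(x,y)=(Px+Qy)^T(y-x)$ with $Q=\frac12\mathbf 1\mathbf 1^T$ and $P=ww^T-Q$. Both $Q$ and $P+Q$ are symmetric positive semidefinite.

Here $EP(f)=w^\perp$ and $\Omega=\{0\}$. No solution $p$ satisfies $f(\cdot,p)\le0$, because $f(y,p)>0$ for distinct $y,p\in w^\perp$. As $\varepsilon\to0$ we have $\|P-Q\|\to(1+\sqrt5)/2$, so the bound $\lambda<1/\|P-Q\|$ of [13] holds for small $\varepsilon$.

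For $x=e_1$, formula (5.1) gives $Tz=(1+\eta)e_1$, where
$$\eta=\varepsilon\lambda\vartheta\big(2\vartheta-\lambda(1-\vartheta)\big)+O(\varepsilon^2)=\frac{\lambda^3(1-\lambda)}{(1+2\lambda)^2}\,\varepsilon+O(\varepsilon^2).$$
Thus $\eta>0$ for small $\varepsilon$. With $h=0$ and $x_1=e_1$, the iterates satisfy $x_{n+1}=(1-\alpha_n)(1+\eta/2)x_n$ and tend to infinity.

We now construct the examples for Theorem 3.4. In this construction and in Lemma 5.2, subscripts denote coordinates and $s_+=\max\{s,0\}$. Let $a(x)$ be either a positive constant or the function $1/\max\{1,|x_1|,|x_2|\}$. For $\kappa>0$, put
$$f_\nu(x,y)=a(x)(x_1y_2-x_2y_1)+R_\nu(x,y).$$
For $\nu=4$, take $C=\mathbb R^2$ and $R_4(x,y)=\frac\kappa2\langle\mathbf 1,y-x\rangle^2$. For $\nu=3$, take $C=\mathbb R^2\times[0,\infty)$, $k(x)=\kappa/(8a(x))$ and
$$R_3(x,y)=\frac\kappa2\Big[\big(x_2-y_2-k(x)y_3\big)_+^2+\big(x_1-y_1+x_3-y_3\big)_+^2\Big].$$

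Since $y_3\ge0$, we have $0\le R_\nu\le\frac32\kappa\|x-y\|^2$ in both cases. The map $x\mapsto a(x)(-x_2,x_1)$ is Lipschitz. The first term of $f_\nu$ changes sign when $x$ and $y$ are exchanged, so it is pseudomonotone. By Proposition 4.1, $f_\nu\in\mathcal B_\nu$. Its solutions are the points with $x_1=x_2=0$, so $\Omega=\{0\}$.

**Lemma 5.2** *Let $x=re_1$ with $r>0$, and assume $r\ge1$ if $a$ is not constant. Put $b=\lambda a(x)$ and $\tau=\lambda\kappa$, and suppose that $b\le1$. Then the extragradient pair of $(x,\lambda)$ for $f_\nu$ satisfies $z_1\ge(1-b^2)r$. If, in addition, $\tau\le1/4$ and $b^2\le\tau^\nu/80$, then*
$$z_1\ge(1+b^2)r.$$

*Proof* Put $\ell=br$.

*Case $\nu=4$.* By (5.1), $t=(r+\vartheta\ell,-(1-\vartheta)\ell)$. For either choice of $a$, we have $a(t)\le a(x)$ and $a(t)t_1\ge a(x)r$. Hence
$$z_1-r=-(1-\vartheta)^2\lambda a(t)\ell+\vartheta\lambda a(t)t_1-\vartheta(1-2\vartheta)\ell\ge(2\vartheta^2-b)\ell.$$
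This proves the first claim. Under the additional hypotheses, $\vartheta^2\ge4\tau^2/9\ge b$, which proves the second.

*Case $\nu=3$.* We minimize over all of $\mathbb R^3$; the minimizers will be seen to lie in $C$. Write $k=k(x)$, and let $\xi$ and $\eta$ be the two positive parts in $R_3(x,t)$. The optimality conditions are
$$t_1=r+\tau\eta,\qquad t_2=-\ell+\tau\xi,\qquad t_3=\tau k\xi+\tau\eta.$$
They give $t_3\ge0$, $\eta=0$ and $\xi=\ell/(1+\tau+\tau k^2)$. In particular, $t_1=r$ and $-\ell\le t_2\le0$. Therefore $a(t)=a(x)$ and $k(t)=k$.

Let $\xi'$ and $\eta'$ be the two positive parts in $R_3(t,z)$. The optimality conditions for $z$ are
$$z_1=r+bt_2+\tau\eta',\qquad z_2=-\ell+\tau\xi',\qquad z_3=\tau k\xi'+\tau\eta'.$$
Thus $z_3\ge0$ and $z_1\ge(1-b^2)r+\tau\eta'$, which proves the first claim.

Next, $\xi'=(\tau\xi-\tau\xi'-kz_3)_+\le\tau\xi$, so $\tau k\xi'\le\tau t_3$. Since $t_2\le0$,
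$$\eta'\ge r-z_1+t_3-z_3\ge(1-\tau)t_3-2\tau\eta'.$$
For $\tau\le1/4$ this gives $\eta'\ge t_3/2$. Finally, $k=\tau/(8b)$, so the hypothesis $b^2\le\tau^3/80$ gives $\tau k^2\ge5/4\ge1+\tau$. Hence
$$t_3=\frac{\tau k\ell}{1+\tau+\tau k^2}\ge\frac{\ell}{2k}=\frac{4b^2r}{\tau}.$$
It follows that $\tau\eta'\ge2b^2r$, which proves the second claim. □

*Proof of Theorem 3.4* (1) Following [16, Example 5.2], take $f(x,y)=\langle Jx,y-x\rangle$, where $J$ is the rotation of $\mathbb R^2$ through a right angle, and let $h\equiv e_1$. Starting on the first axis, we have $x_n=r_ne_1$ with
$$r_{n+1}=\alpha_n+(1-\alpha_n)\big(1-\tfrac12\lambda_n^2\big)r_n.$$
Since $\lambda_n^2\le\lambda^2\alpha_n$, convergence of $r_n$ to zero would give $r_{n+1}-r_n\ge\alpha_n/2$ for large $n$. This is impossible because $\sum\alpha_n=\infty$.

(2) Take $f_\nu$ with nonconstant $a$, and let $h=0$. Choose $\kappa=7/\lambda$ if $\gamma>0$, and any $\kappa\le1/(4\lambda)$ if $\gamma=0$. Put $B_n=\lambda_n^2/(4\alpha_n)$. Then $B_n\to\infty$ and $B_{n+1}\le(1+\alpha_n)B_n$. Since $\gamma\nu\le1$, there is $n_0$ such that, for $n\ge n_0$,
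$$\alpha_n\le\tfrac17,\qquad\kappa\lambda_n\le\tfrac14,\qquad(\kappa\lambda_n)^\nu\ge320\alpha_n,\qquad B_n\ge1.$$

Start on the first axis, and write $x_n=r_ne_1$. As long as $r_n\ge\max\{1,\lambda\}$, the first claim of Lemma 5.2 gives $r_{n+1}\ge r_n/3$. A sufficiently large $r_1$ therefore ensures $r_{n_0}\ge\sqrt{B_{n_0}}$.

Suppose that $n\ge n_0$ and $r_n\ge\sqrt{B_n}$. Then
$$b^2=\lambda_n^2/r_n^2\le4\alpha_n\le(\kappa\lambda_n)^\nu/80.$$
Lemma 5.2 gives $r_{n+1}\ge(1-\alpha_n)(1+b^2/2)r_n$. Hence
$$r_{n+1}^2\ge(1-\alpha_n)^2(r_n^2+\lambda_n^2)\ge(1-\alpha_n)^2(1+4\alpha_n)B_n\ge(1+\alpha_n)B_n\ge B_{n+1}.$$
By induction, $r_n\ge\sqrt{B_n}\to\infty$.

(3) For $j\ge1$, put $N_j=2^j$ and $\kappa_j=1/(4\lambda j)$. Define $a_j>0$ and $m_j$ by
$$m_j=\lambda_{N_j}^2a_j^2=\frac{(\kappa_j\lambda_{N_j})^\nu}{80}.$$
Then $a_j\to0$ and $\kappa_j\to0$.

Let $H_1$ be the $\ell^2$-sum of copies of $\mathbb R^3$ if $\nu=3$, or of $\mathbb R^2$ if $\nu=4$. Define $C$ and $T$ blockwise. Let $f$ be the sum over the blocks of $f_\nu$, with the constants $a_j$ and $\kappa_j$ in block $j$. The series converges uniformly on bounded sets, so $f$ satisfies (A2). Moreover, $f^\circ(x,y)=\langle Ax,y-x\rangle$ with $A$ compact and skew-adjoint. Thus $f^\circ$ is monotone, $f\in\mathcal B_\nu$ by Proposition 4.1, and $\Omega=\{0\}$.

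Take $h=0$, and start from $2^{-j}e_1$ in block $j$. The iteration decouples over the blocks. Since $\lambda_n$ is nonincreasing and $\nu>2$, all hypotheses of Lemma 5.2 hold in block $j$ for $n\le N_j$, with $b^2\ge m_j$. Therefore
$$\|x_{N_j+1}\|\ge2^{-j}\Big(1+\frac{m_j}2\Big)^{N_j}\prod_{n=1}^{N_j}(1-\alpha_n)=\frac{2^{1-j}}{N_j+2}\Big(1+\frac{m_j}2\Big)^{N_j}.$$
The product $N_jm_j$ is of order $2^{j(1-\gamma\nu)}j^{-\nu}$. As $\gamma\nu<1$, the right side tends to infinity. □

*Remark 5.3* By the case $\gamma=0$ of (2), the single planar bifunction $f_4$ with $\kappa=1$ produces a divergent orbit for every constant step $\lambda\le1/4$.

The failure in (3) for $\nu=4$ also occurs in a monotone two-player game. There $f(x,y)=\langle Ax,y-x\rangle+\langle Q(y-x),y-x\rangle$, with $A$ skew-adjoint and $Q$ positive semidefinite. Give the players the costs $f(x^2,x^1)$ and $f(x^1,x^2)$. The pseudogradient
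$$\big(Ax^2+2Q(x^1-x^2),\ Ax^1+2Q(x^2-x^1)\big)$$
is monotone. Run (3.3) with the Nikaido–Isoda function and the mapping $T\times T$, starting with both strategies equal to the initial point in (3). Each player then follows the unbounded orbit constructed above.

## 6 Conclusions

Under (A2)–(A4), the algorithm of [13] solves consistent split equilibrium and fixed point problems whenever the diagonal derivatives are pseudomonotone, provided the step sizes vanish inside the window (3.1). For the power schedules of Theorem 3.4, the exact range of exponents is $(1/3,1/2)$, and it widens to $(1/4,1/2)$ under (A5). This complements the theorem of [13], which allows constant steps under its stronger hypothesis. We have not obtained convergence rates, and we have not decided the endpoint $\gamma=1/\nu$ for the subclass with monotone $f^\circ$.
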